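# How Much Teamwork Does Online Batch Decision-Making Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Teamwork LASSO Bandit of Wang and Cheng (2020) treats $N$ users per epoch. Each time the horizon doubles, it explores by giving each treatment to $q$ whole batches. We determine when this exploration is enough.

First, the published $O(N\log^2T)$ regret bound is false under its stated assumptions: a two-dimensional instance has linear regret for every $N$ and $q$. One more assumption, or one more algorithmic step, repairs it.

Second, under the added assumption there are two thresholds. Let $\kappa$ be the sparsity divided by the effective squared compatibility constant. Regret is eventually polylogarithmic once $Nq$ is of order $\kappa$, whereas the published condition is of order $\kappa^2\log d$. Below order $\kappa$, regret is polynomial for every policy that leaves exploration to teamwork. Between the two levels, worst-case regret stays linear for $q\,d^{\Theta(\kappa^2/Nq)}$ epochs.

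Third, for two treatments and nearly symmetric covariates, we find the exact growth exponent of every moment of the regret.

## 1 Introduction

In marketing campaigns and clinical trials, users are treated in groups and the allocation rule changes only between groups. Wang and Cheng (2020), henceforth WC, study this problem with sparse linear treatment effects. Their agent alternates between two modes. In *teamwork* mode a whole batch receives one prescribed treatment. In *selfish* mode, a LASSO fitted to the teamwork data screens the treatments, and a LASSO fitted to all data chooses among the survivors.

The amount of teamwork is set by an integer $q$. The theory in WC requires
$$Nq\gtrsim \kappa^2\,\frac{\sigma^2}{h^2}\,\log d,\qquad \kappa=\frac{s_0}{p_*\phi_0^2},$$
with the constants defined in Section 2. From their simulations, they suggest that a batched agent may simply take $q=1$. We ask how far the requirement can be lowered, and what happens below it.

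**Contributions.** There are three.

1. *A counterexample and a repair.* Under the assumptions of WC, no value of $q$ is enough, and changing the penalty does not restore their bound (Theorem 2). We give two repairs, each with a regret bound valid for every teamwork schedule (Theorem 3).
2. *Two thresholds.* Polylogarithmic growth in $T$ begins at $Nq\asymp\kappa\sigma^2/h^2$, which is below the published requirement by a factor $\kappa\log d$. The lower bound covers arbitrary estimators and adaptively scheduled teamwork (Theorem 4). The remaining factor $\kappa\log d$ controls the length of an initial period of linear regret (Theorem 5). The upper bounds rest on a deviation inequality that raises the tail bound of WC to a power of order $\kappa$ (Theorem 1).
3. *Exact exponents.* For two treatments and nearly symmetric covariates, the $k$th moment of the regret is $T^{(k-NqI/\log2)_++o(1)}$ for an explicit rate $I$ (Theorem 6). The batch size enters only through $Nq$.

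**Related works.** Screening with forced samples is due to Goldenshluger and Zeevi (2013). It was taken to high dimensions by Bastani and Bayati (2020), to concave penalties by Wang et al. (2018), and to batches by WC and Fan et al. (2023). These works give sufficient amounts of forced sampling. We know of no matching necessary amounts. Ren and Zhou (2020), Lee et al. (2025) and Liu and Song (2025) obtain sharper regret bounds with other algorithms and assumptions, which do not determine the teamwork length.

Logarithmic exploration with too small a constant is known to cause polynomial regret in simpler settings (Audibert et al., 2009; Lee and Oh, 2025). Fan and Glynn (2021) study polynomial regret tails. What is new here is the location of the thresholds in the sparse problem, and the exact exponent of the two-step rule.

Several tools are borrowed.

- Theorem 4 uses the change of measure of Lai and Robbins (1985).
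- Theorem 1 uses Maurey's sampling argument, as do Rudelson and Zhou (2013) and Oliveira (2016). For fixed designs, Bellec et al. (2018) already decouple the LASSO penalty from the confidence level.
- The conflict between bias and noise fitting in Theorem 5 appears, for estimation, in Bellec (2018) and Pathak and Ma (2024).
- The use of symmetry in Theorem 6 follows Bastani et al. (2021) and Oh et al. (2021).

**A toy example for illustration.** Let the covariate be a single random sign. Let the two treatments have coefficients $3h$ and $h$, and let the noise be Gaussian with $\sigma=10h$. Every assumption below holds. Theorem 6 gives expected regret
$$T^{\,(1-Nq/(64\log 2))_++o(1)}.$$
With $q=1$ and $N=12$, the largest batch in the experiments of WC, this is about $T^{0.73}$. The regret is subpolynomial exactly when $Nq\ge45$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The restriction of $v$ to $S$ is $v_S$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants.

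## 2 Online Batch Decision Making

**Treatment efficacy model.** There are $K$ treatments and $T$ epochs of $N$ users. Covariates are independent copies of $X\in[-1,1]^d$, with support $\mathcal X$ and $\Sigma=E[XX^\top]$. A user $x$ given treatment $w$ responds with $y=\langle\beta_w,x\rangle+\epsilon$, where $\|\beta_w\|_0\le s_0$ and $\|\beta_w\|_1\le b$. The noise variables are $\sigma$-sub-Gaussian, and independent of each other and of the covariates. Responses arrive at the end of the epoch.

**Technical assumptions.** Call a matrix $M$ *$\gamma$-compatible with $\beta$* if, with $S=\operatorname{supp}(\beta)$,
$$\|v_S\|_1^2\le\gamma\, v^\top Mv\quad\text{whenever}\quad\|v_{S^c}\|_1\le3\|v_S\|_1 .$$
The following are the three assumptions of WC.

**Assumption 1 (Margin).** For $w\ne w'$ and $u>0$, $P(0<|\langle\beta_w-\beta_{w'},X\rangle|\le u)\le C_0u$.

**Assumption 2 (Treatment optimality).** The treatments split into $\mathcal W_{\rm opt}$ and $\mathcal W_{\rm sub}$. Each $w\in\mathcal W_{\rm sub}$ is more than $h$ below the best treatment at every $x\in\mathcal X$. For each $w\in\mathcal W_{\rm opt}$, the set $U_w$ on which $w$ beats all others by more than $h$ has probability at least $p_*$.

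**Assumption 3 (Compatibility).** For each $w\in\mathcal W_{\rm opt}$, the matrix $\Sigma_w=E[XX^\top\mid X\in U_w]$ is $(\|\beta_w\|_0/\phi_0^2)$-compatible with $\beta_w$.

Throughout, $\phi_0\le1$ and $h\le\sigma/4$, and we set
$$\kappa=\frac{s_0}{p_*\phi_0^2},\qquad Q=\frac{\kappa\sigma^2}{h^2},\qquad \alpha=\frac{Nq}{Q}.$$
Since $\Sigma\succeq p_*\Sigma_w$, the matrix $\Sigma$ is $\kappa$-compatible with $\beta_w$ for every $w\in\mathcal W_{\rm opt}$. The next assumption is not made in WC.

**Assumption 4.** $\Sigma$ is also $\kappa$-compatible with $\beta_w$ for every $w\in\mathcal W_{\rm sub}$.

For given constants, let $\mathcal P$ be the class of instances satisfying Assumptions 1–3. Let $\mathcal P_+$ be the subclass also satisfying Assumption 4.

**Performance metric.** Let $R_T$ be the sum, over all $NT$ users, of the best mean efficacy minus the mean efficacy received. Put $\operatorname{Regret}(T)=E[R_T]$.

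**A deviation inequality.** Fix a treatment with coefficient $\beta$ and list the users in order. Let $\mathcal F_i$ be the history through user $i$, and let $a_i\in\{0,1\}$ indicate whether user $i$ receives this treatment. Put
$$n_m=\sum_{i\le m}a_i,\qquad V_m=\sum_{i\le m}E[a_ix_ix_i^\top\mid\mathcal F_{i-1}].$$
The LASSO $\hat\beta_m$ is any minimizer of $n_m^{-1}\sum_{i\le m}a_i(y_i-\langle\theta,x_i\rangle)^2+\lambda\|\theta\|_1$.

**Theorem 1 (Deviation inequality for batch-adapted LASSO).** *Let $n,\lambda>0$ and $8\gamma\lambda\le\chi\le2\sigma$. Outside an event of probability at most*
$$(2d)^{\lceil4\chi/\lambda\rceil}\exp\Big(-\frac{n\lambda\chi}{20\sigma^2}\Big),$$
*we have $\|\hat\beta_m-\beta\|_1<\chi$ for every $m$ such that $n_m\ge n$ and $V_m/n_m$ is $\gamma$-compatible with $\beta$.*

For $\lambda\asymp\chi/\gamma$, the leading term in Theorem 1 of WC is $2d\exp(-cn\chi^2/(\sigma\gamma)^2)$. Up to the value of $c$, our bound is that expression raised to a power of order $\gamma$.

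## 3 Teamwork LASSO Bandit Algorithm

### 3.1 Allocation in teamwork mode

Let $\mathbb T$ be the set of teamwork epochs. In the *standard schedule* of WC, round $j\ge0$ occupies the epochs in $((2^j-1)Kq,\,2^jKq]$ and gives each treatment to $q$ batches. It is followed by *block $j$*, which consists of $(2^j-1)Kq$ selfish epochs. During block $j$, each teamwork sample has size $(j+1)Nq$.

For $K=2$ and $T\ge8q$, the *last full block* is the block with the largest $j$ such that $2^{j+2}q\le T$. It lies within the first $T$ epochs and contains at least $T/8$ of them. Its teamwork sample size is at most $Nq\log_2(T/2q)$.

### 3.2 Allocation in selfish mode

**Step 1.** Fit the *Teamwork LASSO*, with penalty $\lambda_1$, to each treatment's teamwork sample. The candidates for user $x$ are the treatments whose fitted efficacy at $x$ is within $h/2$ of the largest.

**Step 2.** Fit the *All LASSO*, with penalty $\lambda_{2,t}$, to each treatment's data from before epoch $t$. Give the user the candidate with the largest fitted efficacy. Ties are broken uniformly at random.

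Unless stated otherwise, we use the standard schedule and the tuning of WC:
$$\lambda_1=\frac{h}{64\kappa},\qquad \lambda_{2,t}^2=\frac{128\sigma^2\log(td)}{p_*t}.$$
For a teamwork sample, $V_m/n_m=\Sigma$. Theorem 1 with $\chi=h/4$ therefore gives the following.

**Corollary 1.** *Suppose $\Sigma$ is $\kappa$-compatible with $\beta_w$. The probability that the Teamwork LASSO of $w$ has $\ell_1$ error at least $h/4$ at some sample size $\ge n$ is at most $(2d)^{65\kappa}e^{-n/(5120Q)}$.*

### 3.3 A failure of Step 1, and an elimination step

WC assert that the Teamwork LASSO is accurate for every treatment. Their proof uses the set $U_w$, which is empty for $w\in\mathcal W_{\rm sub}$. A suboptimal treatment can therefore be overestimated for some users, and Step 1 then removes their best treatment.

**Theorem 2 (Counterexample).** *Let $K=d=s_0=2$, $b=5h$, $C_0=1/h$, $p_*=1$ and $\phi_0=1/2$.*

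*(a) For every $0<\lambda_1<h$, including the value in WC, there is an instance in $\mathcal P$ on which, for all $N$ and $q$,*
$$\operatorname{Regret}(T)/(NT)\to\lambda_1/4 .$$

*(b) Replace the Teamwork LASSO by any estimator computed from the treatment's own teamwork sample. Suppose that for $X\equiv(1,0)$, $\beta=(\pm h,0)$ and $\mathcal N(0,\sigma^2)$ noise, its $\ell_1$ error is at most $h/4$ with probability tending to one. Then, for all large $T$,*
$$\sup_{\mathcal P}\operatorname{Regret}(T)\ge \frac{hT}{64\,q\log_2T}.$$

Part (a) contradicts Theorem 2 of WC. It includes $N=1$, so it also applies to the unbatched LASSO Bandit whenever compatibility is required only of optimal arms. Part (b) shows that a vanishing or concave penalty does not restore the bound.

One repair is to impose Assumption 4. The other keeps the original assumptions and adds a step.

**Step 0 (optional).** Let $\tilde\beta_w$ be the least squares fit over $\{\|\theta\|_1\le b\}$ to the teamwork sample of $w$. Keep $w$ if it maximizes $\langle\tilde\beta_w,x\rangle$ for at least a fraction $p_*/2$ of the users in earlier selfish epochs. If there is no such user or no such treatment, keep all treatments. Run Steps 1 and 2 on those kept.

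Step 0 is used only where we say so.

## 4 Regret Analysis

### 4.1 An upper bound for every schedule

For a deterministic schedule, let $n(u)$ be the smallest teamwork sample size in any selfish epoch $t\ge u$. Define
$$B(T)=CbN|\mathbb T\cap[T]|+CNK^2(b+C_0\sigma^2)\frac{\kappa^2}{p_*}\log T\,\log(dT).$$

**Theorem 3.** *For every deterministic schedule, every $T\ge2$ and every instance in $\mathcal P_+$,*
$$\operatorname{Regret}(T)\le B(T)+2bN\sum_{t\le T}\min\{1,\pi(n(t/20))\},\qquad \pi(n)=K(2d)^{65\kappa}e^{-n/(5120Q)}.$$
*With Step 0, the same bound holds on all of $\mathcal P$ with $\pi+\pi_0$ in place of $\pi$, where*
$$\pi_0(n)=K(2d)^{\lceil32b^2/\eta\rceil}\exp\Big(-\frac{n\eta}{32\max(\sigma,b)^2}\Big),\qquad\eta=\frac{p_*h^2}{16K}.$$

### 4.2 The first threshold

The next two lower bounds use instances in $\mathcal P_+$, so they do not rely on the defect found in Theorem 2. They hold in the range
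$$K=2,\quad 2\le s_0\le d,\quad p_*\le\tfrac13,\quad\phi_0\le\tfrac13,\quad b\ge9h,\quad C_0\ge1/h.\tag{L}$$

**Definition 1.** A *teamwork–selfish policy* decides before each epoch, from past data, whether to give the whole batch a single treatment. In the other epochs it may allocate in any way, subject to one condition. On every instance in $\mathcal P_+$, the number of users in those epochs whose treatment is more than $h$ below their best is $o(\log T)$ in probability.

The condition says that exploration is left to teamwork. By Corollary 1, the Teamwork LASSO Bandit satisfies it for every $q$. Almost surely, all its teamwork errors are eventually below $h/4$, and then every candidate is within $h$ of the best treatment.

**Theorem 4.** *Under (L), there are instances $\nu,\nu'\in\mathcal P_+$ with the following property. Take any teamwork–selfish policy, and let $W_T$ count the teamwork users given treatment 1. For all $\omega,\delta>0$, as $T\to\infty$,*
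$$\operatorname{Regret}_{\nu'}(T)\ge T^{\,1-16\omega/Q-\delta}\,\big[P_\nu(W_T\le\omega\log T)-o(1)\big].$$
*In particular:*

*(a) With the standard schedule, $\operatorname{Regret}_{\nu'}(T)\ge T^{1-24\alpha}$ for all large $T$.*

*(b) If $\operatorname{Regret}_{\nu'}(T)\le T^{o(1)}$, then $\liminf_T\operatorname{Regret}_\nu(T)/\log T\ge bQ/64$.*

The two instances differ only on a group of users of probability $2/\kappa$. Teamwork cannot target this group, so almost all of its samples say nothing about the difference.

### 4.3 The second threshold

**Theorem 5.** *Assume (L), and run the Teamwork LASSO Bandit with a fixed penalty $\lambda_1$.*

*(a) Let $\kappa\ge10^7$, $d\ge\kappa^8$ and $\lambda_1\le16h/\kappa$. For every $T\ge8q$,*
$$\sup_{\mathcal P_+}\operatorname{Regret}(T)\ge chN\min\{T,\;q\,d^{\,c\kappa/\alpha}\}.$$

*(b) If $16h/\kappa\le\lambda_1\le b/4$, the regret on $\nu'$ is linear in $T$.*

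In (a), the irrelevant covariates encode about $\kappa^2\log d$ user types. The LASSO is forced to reproduce, approximately, the noisy average response of almost every type. The proof uses only that the gradient of the squared loss is at most $\lambda_1$ in each coordinate. It therefore also covers stationary points of MCP and SCAD.

**Corollary 2.** *Assume (L), and let $\mathcal R(T)$ be the worst regret of the Teamwork LASSO Bandit over $\mathcal P_+$.*

*(a) If $\alpha<1/24$, then $T^{1-24\alpha}\le\mathcal R(T)\le T^{1-\alpha/3600}$ for all large $T$.*

*(b) If $\alpha\ge7200$ and $T\ge8q$, then*
$$\mathcal R(T)\le B(T)+CbN\min\{T,\;q\,d^{\,C\kappa/\alpha}\}.$$

Theorem 5(a) matches the last term, up to the factor $b/h$ and the constants. Taking $T=d$ there shows that regret polylogarithmic in both $d$ and $T$ needs $\alpha\gtrsim\kappa\log d/\log\log d$. So the condition in WC is nearly necessary when all rounds have equal length.

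That amount of teamwork is needed only once, however. Suppose the agent gives one batch to each treatment whenever, at epoch $t$, the teamwork sample size is below
$$5120\,Q\,[\,65\kappa\log 2d+\log K+2\log 20t\,].$$
The sum in Theorem 3 is then at most $\sum_t t^{-2}$. Each treatment uses $O(N+\kappa Q\log 2d+Q\log KT)$ teamwork users, against order $(N+\kappa Q\log d)\log T$ in WC.

### 4.4 The exact exponent

Let $K=2$ and $D(x)=\langle\beta_1-\beta_2,x\rangle$, with $\beta_1\ne\beta_2$. Assume that, for some constant $c_{\rm sym}$,
$$P(\langle v,X\rangle=0)=0\ \text{ for all }v\ne0,\qquad P(-X\in\cdot)\le c_{\rm sym}\,P(X\in\cdot).\tag{S}$$
Let $\mathcal X_1$ be the support of the law of $X$ restricted to $\{D>0\}$. For symmetric $M$, put
$$\Lambda^*(M)=\sup_{\Theta=\Theta^\top}\big\{\operatorname{tr}(\Theta M)-\log E e^{X^\top\Theta X}\big\}.$$
For $M\succ0$ and $z\in\mathbb R^d$, let $\theta_w(M,z)$ minimize
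$$(\theta-\beta_w)^\top M(\theta-\beta_w)-2\langle z,\theta\rangle+\lambda_1\|\theta\|_1 .$$
Define
$$I=\inf\ \sum_{w=1}^2\Big\{\Lambda^*(M_w)+\frac{z_w^\top M_w^{-1}z_w}{2\sigma^2}\Big\},$$
where the infimum is over $M_1,M_2\succ0$ and $z_1,z_2$ such that
$$G:=\max_{x\in\mathcal X_1}\langle\theta_2(M_2,z_2)-\theta_1(M_1,z_1),x\rangle\ge h/2 .$$

**Theorem 6.** *Suppose that Assumption 1 and (S) hold and the noise is $\mathcal N(0,\sigma^2)$. Fix any $N$, $q$ and $\lambda_1>0$. Then $I<\infty$, and for every real $k\ge1$,*
$$\lim_{T\to\infty}\frac{\log E[R_T^k]}{\log T}=\Big(k-\frac{NqI}{\log2}\Big)_+ .$$

Thus the critical teamwork length for expected regret is exactly $q=\log2/(NI)$. Twice that length is needed to control the second moment. No finite $q$ controls all moments.

## 5 Discussion and Conclusions

A fixed batch size does not remove the need to choose $q$. For $N$ below a constant multiple of $Q$, taking $q=1$ gives polynomial worst-case regret, whatever estimators are used. On $\mathcal P_+$ the screen is still eventually accurate almost surely. The polynomial growth therefore comes from rare runs, which a simulation with few replications can miss.

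We have not optimized the absolute constants or the dependence on $K$. The lower bounds concern teamwork–selfish policies, not all policies. The exact exponent remains open without (S) and for $K>2$, where Step 2 can also deprive an optimal treatment of data.

---

# Supplement

All constructed instances have $\mathcal N(0,\sigma^2)$ noise.

We use one standard fact repeatedly. By strong convexity, $\theta_w(M,z)$ is unique and continuous on $\{M\succ0\}$. The Teamwork LASSO is $\theta_w$ evaluated at the sample means of $XX^\top$ and $\epsilon X$. Hence, if $\Sigma\succ0$, it converges almost surely to the *population LASSO* $\theta_w(\Sigma,0)$.

## A Proof of Theorem 1

Put $L_m(v)=\sum_{i\le m}a_i[\langle x_i,v\rangle^2-2\epsilon_i\langle x_i,v\rangle]$. This is the residual sum of squares at $\beta+v$ minus that at $\beta$.

**Lemma 1.** *Let $\chi,u>0$, let $J\ge1$ be an integer, and put $\tau=1/\max(4\sigma^2,\chi^2)$. With probability at least $1-(2d)^Je^{-\tau u}$, for all $m$ and all $\|v\|_1\le\chi$,*
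$$L_m(v)\ge\tfrac14v^\top V_mv-u-n_m\chi^2/J .$$

*Proof.* Fix $\|v\|_1\le\chi$ and let $\xi=\langle x_i,v\rangle$, so that $\tau\xi^2\le1$. By sub-Gaussianity and $2\tau\sigma^2\le1/2$,
$$E\big[e^{-\tau a_i(\xi^2-2\epsilon_i\xi)}\mid\mathcal F_{i-1},x_i,a_i\big]\le e^{-\tau a_i\xi^2/2}\le1-\tau a_i\xi^2/4 .$$
So $\exp\{\tau(\frac14v^\top V_mv-L_m(v))\}$ is a supermartingale starting at 1. By Ville's inequality, with probability at least $1-e^{-\tau u}$,
$$L_m(v)\ge\tfrac14v^\top V_mv-u\quad\text{for all }m.\tag{1}$$
A union bound gives (1) for all averages of $J$ vectors from $\{\pm\chi e_j\}$. There are at most $(2d)^J$ such averages.

Any $v$ in the ball is the mean of a distribution on $\{\pm\chi e_j\}$. Let $\tilde v$ be the average of $J$ independent draws from it. Then $E\tilde v=v$ and $\operatorname{Var}\langle x_i,\tilde v\rangle\le\chi^2/J$. Taking expectations over $\tilde v$ only,
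$$L_m(v)\ge E L_m(\tilde v)-\frac{n_m\chi^2}J\ge\tfrac14E[\tilde v^\top V_m\tilde v]-u-\frac{n_m\chi^2}J .$$
Jensen's inequality finishes the proof. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $J=\lceil4\chi/\lambda\rceil$ and $u=n\lambda\chi/5$. Here $\tau=1/(4\sigma^2)$, which gives the stated probability.

Take $m$ as in the theorem. Let $F(v)$ be the LASSO objective at $\beta+v$ minus its value at $\beta$. For $\|v\|_1=\chi$ and $y=\|v_S\|_1$,
$$F(v)\ge\frac{v^\top V_mv}{4n_m}+\lambda(\chi-2y)-0.45\,\lambda\chi .$$
If $y<\chi/4$, the first two terms total at least $\lambda\chi/2$. Otherwise $v$ lies in the compatibility cone, and they total at least
$$\frac{y^2}{4\gamma}-2\lambda y+\lambda\chi\ge\lambda\chi-4\gamma\lambda^2\ge\frac{\lambda\chi}2 .$$
So $F>0$ on the sphere $\|v\|_1=\chi$. Since $F$ is convex and $F(0)=0$, all its minimizers lie strictly inside. ∎

## B Proof of Theorem 2

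For $0<\rho\le1/8$, let $X=(-1,1)$ with probability $\rho$, and $X=(1,0)$ otherwise. Call users of the first kind *rare*. Set
$$\beta_1=(h,0),\qquad\beta_2=(-h,-4h).$$
Treatment 1 is better by exactly $2h$ at both points. So Assumptions 1 and 2 hold with $\mathcal W_{\rm opt}=\{1\}$ and $U_1=\mathcal X$. Assumption 3 holds because $v^\top\Sigma v\ge(1-\rho)v_1^2$.

**(a)** Take $\rho=\lambda_1/(8h)$. Here $\Sigma=\begin{pmatrix}1&-\rho\\-\rho&\rho\end{pmatrix}\succ0$. We claim that the population LASSOs are
$$\theta_1=(h-\lambda_1/2,\,0),\qquad\theta_2=(-h+\lambda_1,\,0).$$
Indeed,
$$2\Sigma(\theta_1-\beta_1)=(-\lambda_1,\ \rho\lambda_1),\qquad 2\Sigma(\theta_2-\beta_2)=(\lambda_1,\ 2\rho(4h-\lambda_1)).$$
The first entries have the required signs and size. The second entries are at most $\lambda_1$ in absolute value. These are the optimality conditions.

For a rare user, treatment 2 leads in fitted efficacy by $2h-3\lambda_1/2>h/2$. For the other users, treatment 1 leads by the same amount. Almost surely, in all late selfish epochs, Step 1 therefore gives treatment 2 to exactly the rare users. Bounded convergence yields $\operatorname{Regret}(T)/(NT)\to2h\rho=\lambda_1/4$.

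**(b)** Let $n$ be the teamwork sample size in the last full block, and take $\rho=1/(4n)$. With probability at least $1/2$, neither teamwork sample contains a rare user.

Given this event, the samples have the law of the design $X\equiv(1,0)$ with coefficients $(h,0)$ and $(-h,0)$. For large $n$, both estimates are then within $h/4$ of these vectors with conditional probability at least $1/2$. In that case treatment 2 leads by at least $3h/2$ for rare users, throughout the block. The regret is thus at least
$$\frac14\cdot2h\cdot\frac1{4n}\cdot\frac{NT}8\ge\frac{hT}{64\,q\log_2T}.\qquad∎$$

## C Proofs of Theorem 3 and Corollary 2

Let $t_1=80(|\mathbb T\cap[T]|+1)+8192\,\kappa^2\log(dT)/p_*$. Teamwork epochs and epochs before $t_1$ cost at most $2bN$ each, which $B(T)$ covers. Fix a selfish epoch $t\in[t_1,T]$.

Call a selfish epoch *good* if Step 1 runs on a set of treatments that contains $\mathcal W_{\rm opt}$ and whose Teamwork LASSO errors are all below $h/4$. Whether an epoch is good is determined before it starts. In a good epoch:

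- every user's best treatment is a candidate;
- every candidate is within $h$ of the best, and hence lies in $\mathcal W_{\rm opt}$;
- every user in $U_w$ receives $w$.

Let $E_t$ be the event that all selfish epochs in $[t/20,t]$ are good.

**The probability of $E_t$ without Step 0.** On $\mathcal P_+$, Corollary 1 gives $P(E_t^c)\le\pi(n(t/20))$.

**The probability of $E_t$ with Step 0.** Put $n=n(t/20)$. Apply Lemma 1 to each teamwork sample with $\chi=2b$, $u=n\eta/8$ and $J=\lceil32b^2/\eta\rceil$.

The error $v=\tilde\beta_w-\beta_w$ satisfies $L_m(v)\le0$. Hence, outside an event of probability $\pi_0(n)$, we have $v^\top\Sigma v\le\eta$ for all treatments and all sample sizes $\ge n$. By Markov's inequality, all $K$ fitted efficacies are then within $h/2$ of the truth outside a set of covariates of probability at most $p_*/4$.

So each optimal treatment is the fitted maximizer with probability at least $3p_*/4$. Each suboptimal treatment is a fitted maximizer with probability at most $p_*/4$.

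A selfish epoch $t'\in[t/20,t]$ is preceded by at least $t'/2$ selfish users. Their covariates are independent of the teamwork samples. By the Chernoff bound, Step 0 returns exactly $\mathcal W_{\rm opt}$ at $t'$, except with probability $Ke^{-p_*t'/48}\le KT^{-8}$. Applying Corollary 1 to the optimal treatments gives
$$P(E_t^c)\le\pi(n)+\pi_0(n)+KT^{-7}.$$

**Accuracy of the All LASSO.** Fix $w\in\mathcal W_{\rm opt}$, and let $m=N(t-1)$. There are at least $0.9t$ selfish epochs in $[t/20,t)$. On $E_t$, therefore, $V_m\succeq0.9Nt\,p_*\Sigma_w$. Since $n_m\le Nt$, the matrix $V_m/n_m$ is $2\kappa$-compatible with $\beta_w$.

Except with probability $e^{-p_*t/80}\le T^{-8}$, those epochs contain at least $\frac34p_*t$ users in $U_w$. On $E_t$, all of them receive $w$.

Apply Theorem 1 with $n=\frac34p_*t$, $\lambda=\lambda_{2,t}$ and $\chi_t=16\kappa\lambda_{2,t}$. The condition $\chi_t\le2\sigma$ holds because $t\ge t_1$. The failure probability is at most
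$$(2d)^{65\kappa}(td)^{-76\kappa}\le t^{-11}.$$

**Regret at epoch $t$.** Suppose $E_t$ holds and all these errors are below $\chi_t$. A misallocated user then loses at most $2\chi_t$. By Assumption 1 and a union bound over pairs of treatments, the expected loss per user is at most
$$2K^2C_0\chi_t^2\le \frac{CK^2C_0\sigma^2\kappa^2\log(td)}{p_*t}.$$
Otherwise the loss is at most $2b$. Summing over users and epochs proves Theorem 3. ∎

*Proof of Corollary 2.* For the standard schedule with $K=2$,
$$|\mathbb T\cap[T]|\le2q(1+\log_2T),\qquad n(u)\ge Nq\log_2(u/2q).$$
Put $a=\alpha/(5120\log2)>\alpha/3600$ and $T_0=40q\,d^{131\kappa/a}$. Then $\pi(n(t/20))\le(T_0/t)^a$.

If $a<1$, the sum in Theorem 3 is $O(T^{1-a})$. If $a\ge2$, it is at most $\min\{T,2T_0\}$. The lower bound in (a) is Theorem 4(a). ∎

## D Proof of Theorem 4

**The instances.** Put $\rho=2/\kappa\le p_*/9$ and $\zeta=4h/b\le4/9$. The first two covariates are determined by a type:

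| Type | $(x_1,x_2)$ | Probability |
|---|---|---|
| A | $(1,0)$ | $p_*$ |
| B | $(-1,0)$ | $1-p_*-\rho\ge0.62$ |
| R | $(-\zeta,1)$ | $\rho$ |

Coordinates $3,\dots,s_0$ are independent uniform signs, and the rest vanish.

Let $\beta_2=0$. The vector $\beta_1$ has first entry $b/2$, entries $h/(4s_0)$ in positions $3,\dots,s_0$, and zeros after them. Its second entry is $0$ under $\nu$ and $4h$ under $\nu'$. In both cases $\|\beta_1\|_1\le b$.

Up to an error of $h/4$, treatment 1 has efficacy $b/2$ on A and $-b/2$ on B. On R it has efficacy $-2h$ under $\nu$ and $2h$ under $\nu'$, up to the same error. All gaps exceed $h$, so Assumptions 1 and 2 hold with $\mathcal W_{\rm sub}=\emptyset$.

Compatibility is vacuous for $\beta_2=0$. Under $\nu$, the set $U_1$ is type A and $v^\top\Sigma_1v=\|v_S\|_2^2$, which suffices.

Under $\nu'$, the set $U_1$ consists of types A and R. With $r=\rho/(p_*+\rho)\le1/10$,
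$$v^\top\Sigma_1v=(1-r)v_1^2+r(v_2-\zeta v_1)^2+\sum_{j=3}^{s_0}v_j^2 .$$
Also $\|v_S\|_1\le2|v_1|+|v_2-\zeta v_1|+\sum_{j=3}^{s_0}|v_j|$. By Cauchy–Schwarz, $\Sigma_1$ is $\gamma$-compatible with $\beta_1$ for
$$\gamma=\frac4{1-r}+\frac1r+s_0-2\le s_0+4+\frac{s_0}{2\phi_0^2}\le\frac{s_0}{\phi_0^2}.$$
So both instances lie in $\mathcal P_+$.

**Change of measure.** Let $m_T$ count the type R users given treatment 1. Only their responses distinguish the instances. With $\epsilon_l$ denoting their successive noises under $\nu$, the log-likelihood ratio is
$$\log\frac{dP_\nu}{dP_{\nu'}}=\sum_{l\le m_T}\frac{8h^2-4h\epsilon_l}{\sigma^2}.$$
Put $\delta'=\delta/3$ and $\bar m=(\rho\omega+2\delta')\log T$. We extend finite sequences of users or noises by independent copies where needed. Under $\nu$, each of the following has probability tending to one.

1. At most $(\rho\omega+\delta')\log T$ of the first $\lfloor\omega\log T\rfloor$ teamwork users of treatment 1 have type R. Their covariates are i.i.d., because teamwork is declared before the batch is seen.
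2. At most $\delta'\log T$ type R users receive treatment 1 outside teamwork. This follows from Definition 1.
3. All partial sums of $-4h\epsilon_l/\sigma^2$ up to index $\bar m$ are at most $\delta'\log T$. This follows from Kolmogorov's inequality.
4. At least $\rho NT/2$ users have type R.

Let $F$ be the event that item 4 holds, that $m_T\le\bar m$, and that the log-likelihood ratio is at most $8h^2\bar m/\sigma^2+\delta'\log T$. Then
$$P_\nu(F)\ge P_\nu(W_T\le\omega\log T)-o(1).$$
Since $8h^2\rho/\sigma^2=16/Q$ and $16h^2\le\sigma^2$,
$$P_{\nu'}(F)\ge T^{-16\omega/Q-2\delta'}P_\nu(F).$$
On $F$, the regret under $\nu'$ is at least $h(\rho NT/2-\bar m)$. This exceeds $T^{1-\delta'}$ for large $T$, which proves the main inequality.

**Consequences.** For (a), we have $W_T\le Nq(1+\log_2T)$. Take $\omega$ slightly above $Nq/\log2$ and $\delta$ small, and use $16/\log2<24$.

For (b), the inequality forces $P_\nu(W_T\le\omega\log T)\to0$ for every $\omega<Q/16$. Under $\nu$, each teamwork user of treatment 1 has expected loss at least $0.62(b/2-h/4)\ge b/4$. ∎

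## E Proof of Theorem 5

### E.1 Part (a)

**Covariates.** Put $m=\lfloor(10^{-7}\kappa)^2\rfloor$ and $L=\lfloor\frac12\log_2d\rfloor$. There is a multiset $\mathcal H\subset\{\pm1\}^m$ of size at most $8m^2$ whose uniform element has unbiased, four-wise independent coordinates. This is the BCH construction in Alon and Spencer (2004).

On the type set $[m]\times[L]$, define the functions $f(i,l)=\xi_i\xi'_l$ for $\xi\in\mathcal H$ and $\xi'\in\{\pm1\}^L$. There are at most $8m^22^L\le d-1$ of them. We claim that, for every real array $r$,
$$\max_f\sum_zf(z)r_z\ \ge\ \sum_lE_\xi\Big|\sum_i\xi_ir_{il}\Big|\ \ge\ \sum_l\frac{\|r_{\cdot l}\|_2}{\sqrt3}\ \ge\ \frac{\|r\|_1}{\sqrt{3m}}.\tag{2}$$
The first step optimizes $\xi'$ and averages over $\xi$. The second uses $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}$ and $EY^4\le3(EY^2)^2$. The third is Cauchy–Schwarz.

**The instance.** Fix a teamwork sample size $n$ with $nh^2/\sigma^2\le mL$. Choose any $M=\lceil nh^2/\sigma^2\rceil$ types, and let a user's type $z$ be uniform among them. Her covariate is $(1,(f(z)/6)_f)$, padded with zeros. Set $\beta_1=2he_1$ and $\beta_2=0$.

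Treatment 1 is always better by $2h$. On the cone for $S=\{1\}$, we have $|\langle x,v\rangle|\ge|v_1|/2$ for every $x$. So the instance lies in $\mathcal P_+$.

**The LASSO fits the type averages.** Fix one treatment. Let $n_z$, $\bar y_z$ and $\hat y_z$ be the teamwork count, average response and fitted value of type $z$. Put $r_z=n_z(\bar y_z-\hat y_z)$, with $r_z=0$ for types not observed.

The LASSO optimality conditions give $|\sum_zf(z)r_z|\le3n\lambda_1$ for every $f$. By (2),
$$\|r\|_1\le3\sqrt{3m}\,n\lambda_1\le10^{-5}nh .$$
Put $\mu=n/M$. It follows that at most $8\cdot10^{-5}M$ types have both $n_z\ge\mu/2$ and $|\bar y_z-\hat y_z|>h/4$.

**The averages often mislead.** We have $\mu\le\sigma^2/h^2$. If $M=1$, then $n_z=\mu$. Otherwise $\mu\ge\sigma^2/(2h^2)\ge8$, and Chebyshev's inequality gives $P(|n_z-\mu|\le\mu/2)\ge1/2$.

Thus, with probability at least $1/4$, the counts of type $z$ under both treatments lie in $[\mu/2,3\mu/2]$. Given such counts, the average under treatment 2 minus that under treatment 1 is Gaussian. Its mean is $-2h$ and its variance is at least $h^2$. So it exceeds $h$ with probability at least $\Phi(-3)>1.3\cdot10^{-3}$.

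If this happens, and neither fitted value is more than $h/4$ from its average, Step 1 removes treatment 1 for type $z$. The expected fraction of such types is at least
$$\tfrac14\cdot1.3\cdot10^{-3}-1.6\cdot10^{-4}>10^{-4}.$$

**Conclusion.** In block $j$, we have $nh^2/\sigma^2=(j+1)\alpha\kappa$. Also $mL\ge c\kappa^2\log_2d$. So the construction applies whenever $2^{j+1}\le d^{c\kappa/\alpha}$.

Let $T'=\min\{T,2q\,d^{c\kappa/\alpha}\}$. If $T'\ge8q$, apply the construction to the last full block for $T'$. That block has regret at least $2h\cdot10^{-4}NT'/8$. If $T'<8q$, round 0 alone has regret $2hNq\ge hNT'/4$ on any of these instances. ∎

### E.2 Part (b)

Under $\nu'$, the second moment matrix of the first $s_0$ coordinates is positive definite. The other coordinates vanish and can be ignored. The matrix consists of an identity block and a $2\times2$ block with
$$\Sigma_{11}=1-\rho+\rho\zeta^2\ge\tfrac{26}{27},\qquad\Sigma_{12}=-\rho\zeta,\qquad\Sigma_{22}=\rho .$$

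The population LASSO of treatment 2 is zero. For treatment 1, coordinates $3,\dots,s_0$ are soft-thresholded, so their total size is at most $h/4$. Its first two coordinates are $(b/2-u,\,0)$, where
$$u=\frac{4h\rho\zeta+\lambda_1/2}{\Sigma_{11}}\le\frac b6 .$$
Indeed, this $u$ solves the first optimality condition. The second holds because $2\rho|\zeta u-4h|\le16h/\kappa\le\lambda_1$.

The fitted efficacy of treatment 1 on type R is therefore at most $-\zeta b/3+h/4<-h$. Almost surely, Step 1 eventually removes the best treatment of every type R user. The regret is linear. ∎

## F Proof of Theorem 6

### F.1 Large deviations of Step 1

Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.30) concerns means of i.i.d. vectors whose log moment generating function is finite everywhere. It gives the large deviation upper bound on closed sets and the lower bound on open sets. The rate is the Legendre transform of that function.

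For $(XX^\top,\epsilon X)$, the function is
$$(\Theta,v)\mapsto\log E\exp\{X^\top(\Theta+\sigma^2vv^\top/2)X\}.$$
Its transform at $(M,z)$ is $\Lambda^*(M)+z^\top M^{-1}z/(2\sigma^2)$ when $M\succ0$. Otherwise the transform is infinite. To see this, choose $v\ne0$ with $v^\top Mv\le0$, take $\Theta=-uvv^\top$, and let $u\to\infty$ using (S). The two teamwork samples are independent, so their rates add.

In the space of $(M_1,z_1,M_2,z_2)$, define
$$\mathcal O=\{M_1,M_2\succ0,\ G>h/2\},\qquad\mathcal C=\{M_1,M_2\succ0,\ G<h/2\}^c .$$
The set $\mathcal O$ is open and $\mathcal C$ is closed. The infimum of the rate on $\mathcal C$ is $I$.

The infimum on $\mathcal O$ is also $I$. By the optimality conditions, replacing each $z_w$ by $z_w+\delta M_w\theta_w$ with $\delta>0$ multiplies each $\theta_w$, and hence $G$, by $1+\delta$. The rate is continuous in $\delta$.

Finally $I<\infty$, because with $M_w=\Sigma$ a suitable $z_w$ produces any prescribed $\theta_w$.

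### F.2 Lower bound

Given the teamwork estimates, the expected loss of a selfish user is at least
$$\ell(\theta_1,\theta_2)=E\big[D(X)_+\mathbf 1\{\langle\theta_2-\theta_1,X\rangle>h/2\}\big].$$
This is positive when $G>h/2$, and lower semicontinuous by Fatou's lemma.

Fix $\delta>0$. Choose a point of $\mathcal O$ with rate below $I+\delta$, and an open neighborhood of it on which $\ell\ge\ell_0>0$. For large $T$, the teamwork statistics of the last full block fall in this neighborhood with probability at least $T^{-Nq(I+2\delta)/\log2}$. Conditional Jensen gives
$$E[R_T^k]\ge(\ell_0NT/8)^k\,T^{-Nq(I+2\delta)/\log2}.$$
Also $E[R_T^k]\ge E[R_1^k]>0$. Letting $\delta\to0$ proves the lower bound.

### F.3 Upper bound

Constants here may depend on everything except $t$ and $T$. Fix $0<\delta<1/2$ and put $\chi_t=t^{-1/2+\delta}$.

**The All LASSO is accurate whatever Step 1 does.** In a selfish epoch, let $p(x)$ be the conditional probability that user $x$ receives treatment $w$. Both steps swap the treatments when $x$ changes sign, so $p(x)+p(-x)=1$. By (S),
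$$E[p(X)XX^\top]\succeq\frac{\Sigma}{1+c_{\rm sym}}\succ0,\qquad E[p(X)]\ge\frac1{1+c_{\rm sym}}.$$
For large $t$, the matrix $V_m/n_m$ of the All LASSO is therefore $\gamma$-compatible with $\beta_w$ for a fixed $\gamma$. By Azuma's inequality, $n_m\ge c_1t$ except with exponentially small probability.

Since $t\lambda_{2,t}^2\to\infty$ and $\chi_t/\lambda_{2,t}\asymp t^\delta/\sqrt{\log t}$, Theorem 1 applies for large $t$. It shows that the event $H_t$, that either All LASSO has $\ell_1$ error at least $\chi_t$, has probability $O(\exp(-t^{\delta/2}))$.

**Decomposition of the regret.** Let $A_j$ be the event that the teamwork statistics of block $j$ lie in $\mathcal C$. Off $A_j$, the best treatment is almost surely a candidate. For users with $D(x)<0$, this uses that $-x\in\mathcal X_1$ almost surely, by (S). Hence
$$R_T\le O(\log T)+\sum_{j\le\log_2T}O(2^j)\mathbf 1_{A_j}+2bN\sum_{t\le T}\mathbf 1_{H_t}+\sum_{t\le T}\sum_{i\le N}|D(x_{i,t})|\,\mathbf 1\{|D(x_{i,t})|\le2\chi_t\}.$$

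We bound the $L^k$ norms of the three sums.

- By F.1, $P(A_j)=O(e^{-jNq(I-\delta)})$. Minkowski's inequality bounds the first norm by $O(T^{\,e}\log T)$, where $e=\big(1-\frac{Nq(I-\delta)}{k\log2}\big)_+$.
- The second norm is bounded, because $\sum_tP(H_t)^{1/k}<\infty$.
- The third sum has independent terms in $[0,2b]$. Its mean is $O(T^{2\delta})$ by Assumption 1. By Rosenthal's inequality, so is its $L^k$ norm.

Raising to the power $k$ and letting $\delta\to0$ completes the proof. ∎

### F.4 The toy example

Here $X^2=1$, so only $M_w=1$ has finite rate. Also $\mathcal X_1=\{1\}$, and $\theta_w$ is $\beta_w+z_w$ soft-thresholded at $\lambda_1/2$.

Soft-thresholding is monotone and 1-Lipschitz. So $G\ge h/2$ requires $z_2-z_1\ge5h/2$. The cheapest such pair is $z_2=-z_1=5h/4$, and it attains $G=h/2$. Hence $I=25h^2/(16\sigma^2)=1/64$.
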